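# The Optimal Variance of Range Queries Under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A range query asks what fraction of a population holds an item in a given interval. Cormode, Kulkarni and Srivastava showed how to answer such queries under local differential privacy. Their best variance bound for a range of length $r$ in a domain of size $D$ is $\frac12V_F\log_2 r\log_2 D$, where $V_F$ is the variance of a frequency oracle.

We determine the optimal worst-case error, including its leading constant, for every fixed $\epsilon$. For non-interactive protocols and ranges of length at most $r$, it is
$$\Big(\frac{2}{\pi^2}+o(1)\Big)\,\rho(\epsilon)\,V_F\ln^2 r ,$$
where $\rho(\epsilon)\in(1,3/2]$ is given by an explicit minimax problem in two real variables. The factor $\rho$ arises from users whose items lie near an endpoint of the query. It is exactly the price of non-interactivity: for ranges of unrestricted length, a second round removes it, and further rounds do not help unbiased protocols. We also find the optimal constant for prefix queries, and prove a converse for the trade-off between short and long ranges.

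## 1 Introduction

Many summaries of numerical data, including distribution functions and quantiles, are assembled from counts over intervals. Under Local Differential Privacy (LDP), these counts must be estimated from reports that each user has randomized herself. The resulting variance is inversely proportional to the number of users. A constant factor in the variance is therefore the same factor in the population that a survey needs.

Cormode, Kulkarni and Srivastava [3] let each user report on level $l$ of a $B$-ary tree with probability $p_l$. Their main theorem bounds the worst-case variance of a range of length $r$ by
$$V_r\le (2B-1)\,V_F\sum_{l=1}^{\lceil\log_B r\rceil+1}\frac1{p_l}. \tag{1}$$
With post-processing, or with the Haar transform, their bound for long ranges becomes $\frac12V_F\log_2^2D\approx1.04\,V_F\ln^2D$. Later work established the order $\log^2 D$. To our knowledge, the optimal constant was not known for any $\epsilon$.

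**Our contributions.** After reviewing earlier work (Section 2) and the model (Section 3), we prove the following.

- We replace the tree by a random partition at a random scale, and decode it nonlinearly. The factor $2B-1$ in (1) drops to $(2/\pi^2+o(1))\rho\ln^2B$ (Section 4.3). For long ranges this gives about $0.203\,\rho V_F\ln^2D$. The leading constant is smaller than that of [3] by a factor between $3.4$ and $5.2$, depending on $\epsilon$.
- No non-interactive protocol has a smaller leading constant. This includes biased protocols, once there are many more than $\ln^2 D$ users (Section 4.4).
- Every unbiased protocol obeys a lower bound of the form (1), for some probabilities $p_l$. As a consequence, serving all range lengths at once costs a factor $\Theta(\log\log D)$ (Section 4.5).
- With interaction, the optimal constant for unbiased protocols is $2/\pi^2$, and two rounds attain it (Section 4.6).
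- Prefix queries have an optimal constant of the same kind (Section 4.7).

## 2 Related Work

**Point queries.** Wang et al. [15] introduced Optimized Unary Encoding (OUE), whose variance is the benchmark $V_F$. For the total squared error of a histogram, the subset selection mechanism [16] is exactly optimal among unbiased schemes [12].

**Private range queries.** Edmonds, Nikolov and Ullman [5] related non-interactive LDP to factorization norms. They showed that estimating all prefixes needs $\Omega(\log^2D)$ users. The factorization norm of prefixes is asymptotic to $\frac1\pi\ln D$, a fact exploited in the centralized model [6]. It does not determine the local constant: the lower bound of [5] has unspecified constants, and the standard vector randomizer [4] loses a factor $\pi/2$ even as $\epsilon\to0$.

McKenna et al. [11] optimize mechanisms numerically, and give a spectral lower bound on the total error of a workload. Liu, Chang and Hu [10] show that the integrated squared error of a smooth distribution function has order $\log^2(N\epsilon^2)/(N\epsilon^2)$, even with interaction. Both works average over queries, whereas (1) and our results concern the worst query on the worst input. Aamand et al. [1] show that interaction helps in finding a single quantile.

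**Techniques.** We take level sampling from [3], the reduction to two-valued likelihoods from [8], and the use of Fisher information under LDP from [2]. The information budget in Section 4.5 is close to the arguments of [10, 11]. Averaging over random shifts and dilations of a partition is familiar from Petermichl's representation of the Hilbert transform [13]. Stein and Weiss [14] showed that the distribution of the conjugate function of an indicator depends only on the measure of the set, and Laeng [9] refined this to the set and its complement separately. Our lower bound uses a low-moment case of that fact, which we prove directly.

## 3 Model and Preliminaries

Throughout, $\epsilon>0$ is fixed, implied constants may depend on it, and $\lambda=e^\epsilon-1$.

### 3.1 Local Differential Privacy

User $i\in[N]$ holds an item $z_i\in[D]=\{1,\dots,D\}$. Let
$$\mathcal C=\{L\in\mathbb R_{\ge0}^D:\ L(x)\le e^\epsilon L(x')\text{ for all }x,x'\}.$$
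A nonzero $L\in\mathcal C$ is a multiple of a point of the cube $[1,e^\epsilon]^D$. Hence it is a nonnegative combination of the vectors $1+\lambda\mathbf 1_S$ with $S\subseteq[D]$.

In a *non-interactive* $\epsilon$-LDP protocol, the reports are independent given the items and any public randomness. The report of user $i$ has a density $Q_i(y\mid z_i)$ with $Q_i(y\mid\cdot)\in\mathcal C$.

In an *interactive* protocol, users may speak repeatedly, and the whole transcript $T$ must be $\epsilon$-private for each user. Grouping the messages by sender writes the density of $T$ as $\prod_iL_i(T,z_i)$, with $L_i(T,\cdot)\in\mathcal C$.

Suppose that the items are drawn independently from a distribution $\theta$. For $v\in\mathbb R^D$ with $\sum_xv(x)=0$, put
$$U_i=\frac{\langle v,L_i\rangle}{\langle\theta,L_i\rangle},\qquad \mathcal I(\theta,v)=\sum_i\mathbb E\,U_i^2 .$$
The next lemma is a form of the Cramér–Rao inequality.

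**Lemma 1.** *$\mathcal I(\theta,v)$ is the Fisher information of the transcript in direction $v$. Let $f$ be the indicator of a set of items. Suppose that, on every input, $\widehat R$ is unbiased for $\frac1N\sum_if(z_i)$ and has variance at most $V$. Then*
$$\big(V+\langle\theta,f\rangle/N\big)\,\mathcal I(\theta,v)\ge\langle v,f\rangle^2 .$$

*Proof.* The $U_i$ are bounded. By multilinearity, for all real $s$,
$$\mathbb E\prod_i(1+sU_i)=1,\qquad \mathbb E\Big[\widehat R\prod_i(1+sU_i)\Big]=\langle\theta+sv,f\rangle .$$
Comparing coefficients shows that the score $\sum_iU_i$ has mean zero, variance $\mathcal I(\theta,v)$, and covariance $\langle v,f\rangle$ with $\widehat R$. The total variance of $\widehat R$ is at most $V+\langle\theta,f\rangle/N$. Apply Cauchy–Schwarz. ∎

For a non-interactive protocol, with the expectation taken over public randomness,
$$\mathcal I(\theta,v)=\mathbb E\sum_i\int\frac{\langle v,Q_i(y\mid\cdot)\rangle^2}{\langle\theta,Q_i(y\mid\cdot)\rangle}\,dy. \tag{2}$$

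### 3.2 Point Queries and Unary Encoding

Suppose that the domain is divided into cells, and write $I_x$ for the cell containing $x$. Unary encoding with parameter $q$ gives each cell $I$ an independent bit $o_I$. The bit is $1$ with probability $e^\epsilon q/(1+\lambda q)$ in the user's own cell, and with probability $q$ elsewhere. Put
$$\zeta_I=\frac{\lambda(o_I-q)}{1+\lambda q}.$$
Write $\mathbb E_x$ for expectation when the user holds $x$, and $\mathbb E_0$ for expectation when every bit is Bernoulli$(q)$. Then
$$\mathbb E_x[\,\cdot\,]=\mathbb E_0[\,\cdot\,(1+\zeta_{I_x})]. \tag{3}$$
The two values of $1+\zeta_I$ lie in $[e^{-\epsilon},e^\epsilon]$ and have ratio $e^\epsilon$, so the encoding is $\epsilon$-LDP.

Under $\mathbb E_0$, each $\zeta_I$ has mean zero and variance
$$\kappa=\kappa(q)=\frac{\lambda^2q(1-q)}{(1+\lambda q)^2}.$$
The unique maximizer is the OUE parameter $q_0=1/(e^\epsilon+1)$, where $\kappa$ equals $\kappa^*=\sinh^2(\epsilon/2)$. As in [3], we set
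$$V_F=\frac{4e^\epsilon}{N(e^\epsilon-1)^2}=\frac1{N\kappa^*}.$$

## 4 Range Queries

### 4.1 Problem Definition

The answer $R$ to a range query is the fraction of users whose item lies in the range.

**Definition 1.** For a given protocol, $V_r$ is the maximum of $\mathbb E(\widehat R-R)^2$ over all inputs $z\in[D]^N$ and all ranges of at most $r$ items. The protocol is *unbiased* if $\mathbb E\widehat R=R$ for every input and every range that it answers.

**Definition 2.** Let $\zeta_1,\zeta_2$ be independent copies of $\zeta_I$ under $\mathbb E_0$. For $q,t\in[0,1]$, put
$$\bar\zeta=\frac{\zeta_1+\zeta_2}2,\qquad \Gamma=\frac{\zeta_1^2+2\kappa}{3},\qquad \varphi=\frac1{1+t\bar\zeta},\qquad \Phi(q,t)=\mathbb E[\Gamma\varphi].$$
Define $\Phi^*=\min_t\max_q\Phi(q,t)$ and $\rho=\rho(\epsilon)=\kappa^*/\Phi^*$.

Thus $\Phi$ is a sum of four rational functions, and $\rho V_F=1/(N\Phi^*)$. The protocol chooses $q$. The parameter $t$ is the fraction of users that an adversary places at the endpoints of the query.

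**Theorem 1.** *Let $r\to\infty$. Uniformly in $N$ and in $D\ge r$, the infimum of $V_r$ over unbiased non-interactive $\epsilon$-LDP protocols is*
$$\Big(\frac2{\pi^2}+o(1)\Big)\rho\,V_F\ln^2r .$$
*If $N/\ln^2r\to\infty$, the same holds for the infimum over all non-interactive $\epsilon$-LDP protocols.*

Some condition on $N$ is needed in the second statement, because the constant answer $1/2$ has squared error at most $1/4$. We prove the upper bound in Section 4.3 and the lower bound in Section 4.4.

We first record the properties of $\rho$. For $j\in\{0,1\}$, let
$$\Psi_j(q,t)=\mathbb E[\Gamma\varphi^2(1+j\bar\zeta)].$$

**Lemma 2.**

*(a) We have $1<\rho\le\min\{3/2,\cosh^2(\epsilon/2)\}$, and $\rho\to3/2$ as $\epsilon\to\infty$.*

*(b) Let $t^*$ attain the minimum in Definition 2. There is a distribution $\nu$ on $(0,1)$ such that $\Phi(q,t^*)=\Phi^*$ for $\nu$-almost every $q$, and $\int\Psi_j(q,t^*)\,d\nu\le\Phi^*$ for $j=0,1$.*

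*Proof.* (a) Jensen's inequality gives $\mathbb E\varphi\ge1$. Since $\Gamma\ge\frac23\kappa$, we get $\Phi(q_0,t)\ge\frac23\kappa^*$. At $q=1/2$ we have $\Gamma=\tanh^2(\epsilon/2)$ identically, so $\Phi(1/2,t)\ge\tanh^2(\epsilon/2)$. These give the two upper bounds on $\rho$.

Next, $\Phi(q,0)=\kappa(q)$, and $\partial_t\Phi(q_0,0)=-\mathbb E\zeta_1^3/6<0$ because $q_0<1/2$. So for small $t>0$ we have $\Phi(q,t)<\kappa^*$ near $q_0$. The same holds away from $q_0$ by continuity. Hence $\rho>1$.

Finally, $1+t\bar\zeta$ is at least $1-t$ and at least $t(1+\zeta_1)/2$. Use the second bound on the term $\zeta_1^2\varphi$ when $\zeta_1>0$, and the first bound everywhere else. Since $\zeta_1\ge-1$ and $\mathbb E\zeta_1^+\le1$, this gives
$$\Phi(q,t)\le\frac{2\kappa^*+1}{3(1-t)}+\frac2{3t}.$$
Taking $t=(\kappa^*)^{-1/2}$ gives the limit.

(b) The function $\Phi$ is continuous, and convex in $t$. By the minimax theorem, some distribution $\nu$ has $\int\Phi(q,t)\,d\nu\ge\Phi^*$ for all $t$. Therefore $\Phi(q,t^*)=\Phi^*>0$ almost surely, which excludes $q\in\{0,1\}$. Also, $t^*$ minimizes $\int\Phi\,d\nu$ on $[0,1]$, so
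$$(j-t^*)\int\partial_t\Phi(q,t^*)\,d\nu\ge0 .$$
The claim now follows from the identity $\Psi_j=\Phi-(j-t)\,\partial_t\Phi$. ∎

### 4.2 Random Partitions

Cut the real line at the points of a Poisson process of rate $\mu=e^{-\tau}$. We call $\tau\in\mathbb R$ the *scale*, and the resulting intervals *cells*. A cell is *occupied* if it contains a point of $[D]$. For $a\in\mathbb R$, give the cell $I=(y,y+\beta)$ the weight
$$g_a(I)=\ln\frac{|y+\beta-a|}{|y-a|}.$$
Write $\gamma_a=g_a(I_a)$ and $S_a=\sum_Ig_a(I)^2$.

Part (c) of the next lemma shows that these weights, integrated over all scales, reproduce a step at $a$. Exactly one third of the step comes from the cell containing $a$.

**Lemma 3.**

*(a) We have $\mathbb E\gamma_a^2=\pi^2/3$ and $\mathbb ES_a=\pi^2$. The law of $S_a$ does not depend on $a$ or $\tau$, and all its moments are finite.*

*(b) If $b=a+r$ with $r>0$, then $\mathbb E\sum_I(g_a(I)-g_b(I))^2=2\pi^2(1-e^{-\mu r})$.*

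*(c) For $x\ne a$,*
$$\int_{\mathbb R}\mathbb E[g_a(I_x);\,I_x=I_a]\,d\tau=\frac{\pi^2}6\operatorname{sgn}(x-a),\qquad \int_{\mathbb R}\mathbb E[g_a(I_x);\,I_x\ne I_a]\,d\tau=\frac{\pi^2}3\operatorname{sgn}(x-a).$$

*(d) If $a\in\mathbb Z+\frac12$, then $\mathbb E\sum_{I\text{ occupied}}g_a(I)^2\le8\pi^2e^\tau$.*

*Proof.* (a) The variable $\gamma_a$ is the logarithm of a ratio of independent exponentials. It is therefore standard logistic, with variance $\pi^2/3$.

Let $d_k$ be the distance from $a$ to the $k$th cut on one side. Then $d_k/d_{k+1}$ is Beta$(k,1)$, so $k\ln(d_{k+1}/d_k)$ is a standard exponential. Each side thus contributes $\sum_k2/k^2=\pi^2/3$ to $\mathbb ES_a$. Minkowski's inequality bounds the higher moments.

(b) Cells $(y,y+\beta)$ occur with intensity $\mu^2e^{-\mu\beta}\,dy\,d\beta$. As a function of $y$, the weight $g_a$ is $\pi$ times the Hilbert transform of $\mathbf 1_{(a-\beta,a)}$. This transform is an isometry of $L^2(\mathbb R)$, so
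$$\int g_a^2\,dy=\pi^2\beta,\qquad\int(g_a-g_b)^2\,dy=2\pi^2\min(r,\beta).$$
Integrate the second identity against $\mu^2e^{-\mu\beta}\,d\beta$.

(c) By reflection, assume that $d=x-a>0$. Substitute $w=(y+\beta-a)/\beta$. The intensity becomes $\mu^2\beta e^{-\mu\beta}\,d\beta\,dw$, and the weight becomes $\ell(w)=\ln|w/(w-1)|$. The cell contains $a$ when $0<w<1$, and it contains $x$ when $(w-1)\beta<d<w\beta$. Put
$$H(s)=(1+s)e^{-s},\qquad m_\mu(w)=H(\mu d/w)-H(\mu d/|w-1|).$$
Integrating out $\beta$, and using $\ell(1-w)=-\ell(w)$, shows that the two expectations are
$$\frac12\int_0^1\ell\, m_\mu\,dw\qquad\text{and}\qquad\int_1^\infty\ell\, m_\mu\,dw .$$
Both integrands are nonnegative, and Frullani's integral gives $\int_0^\infty m_\mu(w)\,d\mu/\mu=\ell(w)$. The integrals over $\tau$ are therefore $\frac12\int_0^1\ell^2$ and $\int_1^\infty\ell^2$. Now $\int_0^1\ell^2$ is the contribution of $I_a$ to $\mathbb ES_a$, and $\int_1^\infty\ell^2$ is the contribution of the cells to its right. Each equals $\pi^2/3$ by the proof of (a).

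(d) A cell of length $\beta\le1/4$ that contains the integer $x$ has $|g_a|\le2\beta/|x-a|$. For such $\beta$,
$$\int_{\text{occupied}}g_a^2\,dy\le4\beta^3\sum_{x\in\mathbb Z}(x-a)^{-2}=4\pi^2\beta^3 .$$
For $\beta>1/4$, this integral is at most $\pi^2\beta$. In both cases it is at most $4\pi^2\beta^2$. Integrate against $\mu^2e^{-\mu\beta}\,d\beta$. ∎

### 4.3 Random-Scale Histograms (RH)

The protocol has a real base $B\ge2$ and positive level probabilities $p_1,\dots,p_h$. Level $l$ corresponds to the scales $\Delta_l=[(l-1)\ln B,\ l\ln B]$. Unless we say otherwise, $t=t^*$ and $q$ is drawn from the distribution $\nu$ of Lemma 2.

**Input transformation.** Each user independently draws $q$, and draws a scale $\tau$ from the density
$$p(\tau)=\frac1{\ln B+4}\sum_{l=1}^hp_l\,e^{-\operatorname{dist}(\tau,\Delta_l)/2}.$$
She then draws a random partition at scale $\tau$.

**Perturbation.** She applies unary encoding with parameter $q$ to the cells. Her report consists of $q$, $\tau$, the cells containing the points $\frac12,1,\frac32,\dots,D+\frac12$, and the bits of the occupied cells. This is $\epsilon$-LDP by (3).

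**Aggregation.** Write the range as $\{x:a<x<b\}$, where $a,b\in\mathbb Z+\frac12$ and $b-a=r$. Define the constants
$$A=\mathbb E\varphi,\qquad A'=\mathbb E[\zeta_1^2\varphi]/\kappa,\qquad\text{so that}\qquad\Phi(q,t)=\kappa(A'+2A)/3 .$$
Let $c_a(I)=A'g_a(I)$ for $I=I_a$, and $c_a(I)=Ag_a(I)$ otherwise. Define $c_b$ likewise, and put
$$X^{\rm lin}=\sum_I\big(c_a(I)-c_b(I)\big)\zeta_I .$$

Let $\mathcal G$ be the event that $\tau\ge0$, that $I_a\subset(a-\frac r2,a+\frac r2)$, and that $I_b\subset(b-\frac r2,b+\frac r2)$. Off $\mathcal G$, set $X=X^{\rm lin}$. On $\mathcal G$, evaluate $\varphi$ at $(\zeta_1,\zeta_2)=(\zeta_{I_a},\zeta_{I_b})$, write $G=g_a-g_b$, and set
$$W=\gamma_a\zeta_{I_a}-\gamma_b\zeta_{I_b}+\sum_{I\ne I_a,I_b}G(I)\zeta_I,\qquad X=\varphi W+A\big(g_a(I_b)\zeta_{I_b}-g_b(I_a)\zeta_{I_a}\big).$$

These series converge in $L^2$ by Lemma 3(a). Let $\bar X$ be the conditional expectation of $X$ given the report. To compute it, average over the bits of $I_a$ and $I_b$ if they were not reported, and delete the terms of all other unoccupied cells. This is a finite formula, and it does not involve the user's item.

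The user contributes
$$Y=\frac{\bar X}{\pi^2\,\Phi(q,t)\,p(\tau)},$$
and $\widehat R$ is the average of the contributions.

**Key difference from hierarchical histograms.** A user whose item is near an endpoint often shares its cell, and that cell has a large weight. The factor $\varphi$ discounts reports in which an endpoint cell has bit $1$. It is the usual score weighting for the least favorable input of Section 4.4.

**Error behavior for RH.** The next two lemmas hold for every $q\in(0,1)$ and $t\in[0,1]$. Expectations in them are conditional on $q$ and $\tau$.

**Lemma 4.** *For every item $x$, we have $\int_{\mathbb R}\mathbb E_x\bar X\,d\tau=\pi^2\Phi(q,t)\,\mathbf 1_{a<x<b}$.*

*Proof.* Given the cells, (3) shows that $X^{\rm lin}$ has mean $\kappa\,(c_a(I_x)-c_b(I_x))$. By Lemma 3(c),
$$\int\mathbb E_xX^{\rm lin}\,d\tau=\kappa\Big(\frac{\pi^2}6A'+\frac{\pi^2}3A\Big)\big(\operatorname{sgn}(x-a)-\operatorname{sgn}(x-b)\big),$$
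which is the required value. It remains to show that $X-X^{\rm lin}$ has mean zero. This difference vanishes off $\mathcal G$, and on $\mathcal G$ it equals
$$(\varphi-A)\sum_{I\ne I_a,I_b}G(I)\zeta_I+(\varphi-A')(\gamma_a\zeta_{I_a}-\gamma_b\zeta_{I_b}).$$

Condition on the cells. The first part has mean zero by (3), independence, and the definition of $A$. Since $\mathbb E[(\varphi-A')\zeta_1^2]=0$, the term containing $\gamma_a$ has mean
$$\gamma_a\Big(\mathbb E[\varphi\zeta_1]+\mathbf 1_{x\in I_b}\,\mathbb E[\varphi\zeta_1\zeta_2]\Big).$$
Given $\mathcal G$, the cells $I_a$ and $I_b$ are independent, because they are determined by the cuts in disjoint windows. Moreover, $\gamma_a$ is symmetric, by reflection about $a$. So this term averages to zero, and so does the term containing $\gamma_b$. ∎

**Lemma 5.** *Let $M(\tau)=\mathbb E_x\bar X^2$ and $d=\min(|x-a|,|x-b|)$.*

*(a) We have $M(\tau)=O\big(\min\{1,\ e^\tau,\ (re^{-\tau})^{3/4}\}\big)$.*

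*(b) For each $\delta>0$ there is $K=K(\delta,\epsilon)\ge1$ such that, for $0\le\tau\le\ln r-K$,*
$$M(\tau)\le\begin{cases}2\pi^2\Psi_0(q,t)+\delta&\text{if }\tau\le\ln d-K,\\ 2\pi^2\Psi_1(q,t)+\delta&\text{if }\tau\ge\ln d+K.\end{cases}$$

*Proof.* (a) Each of $\varphi$, $A$, $A'$, $|\zeta_I|$ and $1+\zeta_I$ is at most $e^\epsilon$, and the $\zeta_I$ are orthogonal under $\mathbb E_0$. So, given the cells, the second moment of $X$ is $O(S_a+S_b)$. This gives $M=O(1)$.

For $\tau<0$, the statistic $\bar X$ is $X^{\rm lin}$ restricted to occupied cells. Lemma 3(d) then gives $M=O(e^\tau)$.

For the third bound, we may assume $\mu r\le1$. If $I_a=I_b$, then $X=X^{\rm lin}$ and $|c_a-c_b|\le e^\epsilon|G|$ on every cell. This case contributes $O(\mu r)$ by Lemma 3(b). The event $I_a\ne I_b$ has probability at most $\mu r$. It contributes $O((\mu r)^{3/4})$ by Hölder's inequality and Lemma 3(a).

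(b) Here $o(1)$ tends to zero as $K\to\infty$, uniformly in all parameters except $\epsilon$. We use two consequences of Lemma 3(a).

- An event of probability $o(1)$ contributes $o(1)$ to the mean of any quantity that is $O(S_a+S_b)$.
- Let $S_a(s)$ be the part of $S_a$ from cells not contained in $(a-s,a+s)$. Then $\mathbb ES_a(s)$ depends only on $\mu s$. It tends to zero as $\mu s\to\infty$, by dominated convergence.

Since $\mu r\ge e^K$, we have $\Pr[\mathcal G]=1-o(1)$. On $\mathcal G$ we have $g_a(I_b)^2\le S_a(r/2)$ and $g_b(I_a)^2\le S_b(r/2)$. Therefore
$$M(\tau)\le\mathbb E_xX^2=\mathbb E_0[\varphi^2W^2(1+\zeta_{I_x});\,\mathcal G]+o(1). \tag{4}$$
The same observations, with Lemma 3(a) and (b), give
$$\mathbb E[\gamma_a^2;\mathcal G]=\mathbb E[\gamma_b^2;\mathcal G]=\frac{\pi^2}3+o(1),\qquad\mathbb E\Big[\sum_{I\ne I_a,I_b}G(I)^2;\,\mathcal G\Big]=\frac{4\pi^2}3+o(1).$$
Also $\mathbb E[\gamma_a\gamma_b;\mathcal G]=0$, as in Lemma 4. Expanding $W^2$ now shows that, for any function $\psi=O(1)$,
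$$\mathbb E_0[\psi(\zeta_{I_a},\zeta_{I_b})W^2;\,\mathcal G]=\frac{\pi^2}3\,\mathbb E\big[(\zeta_1^2+\zeta_2^2+4\kappa)\,\psi(\zeta_1,\zeta_2)\big]+o(1). \tag{5}$$

Suppose that $\tau\ge\ln d+K$, and say that $a$ is the nearer endpoint. Then $I_x=I_a$ with probability $1-o(1)$. Apply (5) with $\psi=\varphi^2(1+\zeta_1)$. By the symmetry of $\zeta_1$ and $\zeta_2$, the right side of (4) is $2\pi^2\Psi_1+o(1)$.

Suppose instead that $\tau\le\ln d-K$. Then $I_x\notin\{I_a,I_b\}$ with probability $1-o(1)$. Given such cells, only the terms of $W^2$ that contain $\zeta_{I_x}$ contribute to $\mathbb E_0[\varphi^2W^2\zeta_{I_x}]$. This quantity is therefore $O(|G(I_x)|\sqrt{S_a+S_b})$. Its mean is $o(1)$ by Cauchy–Schwarz, because $G(I_x)^2\le2S_a(d)+2S_b(d)$ and $\mu d\ge e^K$. Applying (5) with $\psi=\varphi^2$ shows that the right side of (4) is $2\pi^2\Psi_0+o(1)$. ∎

**Theorem 2.** *RH is unbiased. For $r\le B^h$ and $\alpha=\max\{1,\lceil\log_Br\rceil\}$, it satisfies*
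$$V_r\le\Big(\frac2{\pi^2}+o(1)\Big)\rho\,V_F\ln^2B\sum_{l=1}^\alpha\frac1{p_l}.$$
*The $o(1)$ term depends only on $B$ and $\epsilon$, and tends to zero as $B\to\infty$.*

*Proof.* The bound is nondecreasing in $r$, so consider a range of length exactly $r$. Let $\bar M$ be the average of $M$ over $q\sim\nu$. Since $\Phi(q,t^*)=\Phi^*$ almost surely,
$$\mathbb E_xY^2=\frac1{\pi^4(\Phi^*)^2}\int_{\mathbb R}\frac{\bar M(\tau)}{p(\tau)}\,d\tau .$$

Wherever Lemma 5(b) applies, Lemma 2(b) gives $\bar M\le2\pi^2\Phi^*+\delta$. The remaining nonnegative scales satisfy $|\tau-\ln d|<K$ or $\tau>\ln r-K$. By Lemma 5(a), they contribute $O(K)$ to $\int\bar M$. Hence, for each $l\le\alpha$,
$$\int_{\Delta_l}\frac{\bar M}{p}\,d\tau\le\frac{\ln B+4}{p_l}\Big((2\pi^2\Phi^*+\delta)\ln B+O(K)\Big).$$

For $\tau<0$, use $\bar M=O(e^\tau)$ and $p(\tau)\ge p_1e^{\tau/2}/(\ln B+4)$. These scales contribute $O(\ln B)/p_1$. For $\tau=\alpha\ln B+s$ with $s>0$, use $\bar M=O(e^{-3s/4})$ and $p(\tau)\ge p_\alpha e^{-s/2}/(\ln B+4)$. These scales contribute $O(\ln B)/p_\alpha$.

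In particular $Y$ is integrable, so Lemma 4 gives $\mathbb E_xY=\mathbf 1_{a<x<b}$. The users are independent, so $\operatorname{Var}\widehat R\le\max_x\mathbb E_xY^2/N$. Let $\delta\to0$ slowly enough that $K=o(\ln B)$, and recall that $1/(N\Phi^*)=\rho V_F$. ∎

Taking $h=1$ and $B=r$ proves the upper bound in Theorem 1.

### 4.4 A Matching Lower Bound

We may restrict the users' items to $[r]$, so assume that $D=r$.

Identify item $x$ with the arc $C_x=[\frac{x-1}D,\frac xD)$ of the circle $\mathbb R/\mathbb Z$. A vector $L\in\mathbb R^D$ is then a step function, with conjugate function
$$\tilde L(y)=\text{p.v.}\int_0^1L(y')\cot\pi(y-y')\,dy' .$$
The conjugate of the indicator of an arc $(c,c')$ is
$$\frac1\pi\ln\frac{|\sin\pi(y-c)|}{|\sin\pi(y-c')|}. \tag{6}$$

In this subsection $a$ and $b$ are items. Define $v_a\in\mathbb R^D$ by letting $\langle v_a,L\rangle$ be the mean of $\tilde L$ on $C_a$. Its entries sum to zero, because constants have conjugate zero. By (6), $|v_a(x)|=O(1/(1+\operatorname{dist}(a,x)))$, where the distance is cyclic. Hence $\|v_a\|_1=O(\ln D)$.

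Let $u$ be the uniform distribution and $e_a$ the point mass at $a$. The hard inputs are drawn from
$$\theta_{ab}=(1-t^*)u+\frac{t^*}2(e_a+e_b).$$

**Lemma 6.** *For every nonzero $L\in\mathcal C$,*
$$\frac1{D^2}\sum_{a,b\in[D]}\frac{\langle v_b-v_a,L\rangle^2}{\langle\theta_{ab},L\rangle}\le2\Phi^*\langle u,L\rangle .$$

*Proof.* The left side is convex and positively homogeneous in $L$, and so it is subadditive. The right side is linear. It therefore suffices to treat
$$L=\frac{1+\lambda\mathbf 1_S}{1+\lambda q}=:1+\zeta,\qquad q=|S|/D .$$
At a uniform point of the circle, $\zeta$ has the law of $\zeta_1$. By Jensen's inequality on each square $C_a\times C_b$, the left side is at most
$$\iint\frac{(\tilde\zeta(y)-\tilde\zeta(y'))^2}{1+t^*(\zeta(y)+\zeta(y'))/2}\,dy\,dy' . \tag{7}$$

The function $F=\zeta+i\tilde\zeta$ has only strictly positive Fourier frequencies, and by (6) it lies in every $L^p$ with $p<\infty$. Hence $\int F=\int F^2=\int F^3=0$. Taking real and imaginary parts gives
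$$\int\tilde\zeta=\int\zeta\tilde\zeta=0,\qquad\int\tilde\zeta^2=\kappa,\qquad\int\zeta\tilde\zeta^2=\frac13\int\zeta^3 .$$
Since $\zeta$ takes at most two values, every function $\psi(\zeta)$ is affine in $\zeta$. Consequently,
$$\int\tilde\zeta\,\psi(\zeta)=0,\qquad\int\tilde\zeta^2\,\psi(\zeta)=\mathbb E[\Gamma\psi(\zeta_1)] .$$
Expand the square in (7). The cross term vanishes by the first identity. Each of the other two terms equals $\Phi(q,t^*)\le\Phi^*$ by the second. ∎

*Proof of the lower bound in Theorem 1.* Apply Lemma 6 inside (2), using $\int\langle u,Q_i(y\mid\cdot)\rangle\,dy=1$. The average of $\mathcal I(\theta_{ab},v_b-v_a)$ over all pairs is then at most $2N\Phi^*$.

All but an $O(1/\ln D)$ fraction of pairs are at cyclic distance at least $D/\ln D$. So one such pair $a<b$, with $\theta=\theta_{ab}$ and $v=v_b-v_a$, satisfies
$$\mathcal I(\theta,v)\le(2+o(1))N\Phi^* .$$
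Let $f$ be the indicator of $[a,b]$. Averaging (6) over $C_a$ and over $C_b$ gives
$$\langle v,f\rangle=\frac2\pi\ln D+O(\ln\ln D).$$
For an unbiased protocol, Lemma 1 now gives the required bound:
$$V_D\ge\Big(\frac2{\pi^2}-o(1)\Big)\frac{\ln^2D}{N\Phi^*}-\frac1N .$$

For a general protocol, let $\delta=(\ln^2D/N)^{1/4}\to0$ and $s_0=\delta/\|v\|_1$. For $|s|\le s_0$, consider
$$\theta_s=(1-\delta)\theta+s_0|v|+sv .$$
This is a probability distribution with $\theta_s\ge(1-\delta)\theta$. So (2) gives $\mathcal I(\theta_s,v)\le\mathcal I(\theta,v)/(1-\delta)$.

The van Trees inequality [7], with the squared-cosine prior on $[-s_0,s_0]$, states that every estimator satisfies
$$\sup_s\mathbb E_{\theta_s}\big(\widehat R-\langle\theta_s,f\rangle\big)^2\ge\frac{\langle v,f\rangle^2}{\sup_s\mathcal I(\theta_s,v)+\pi^2/s_0^2}.$$
Here $\pi^2/s_0^2=O(N\delta^2)=o(N)$, so the right side is at least $(2/\pi^2-o(1))\ln^2D/(N\Phi^*)$. The empirical answer $R$ has mean $\langle\theta_s,f\rangle$ and variance at most $1/N$, so the left side is at most $(\sqrt{V_D}+N^{-1/2})^2$. Since $\ln D\to\infty$, the bound follows. ∎

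### 4.5 Short Ranges Versus Long Ranges

The probabilities $p_l$ in (1) and in Theorem 2 trade accuracy between range lengths. We now show that every unbiased protocol makes such a trade, whether or not it samples levels.

**Theorem 3.** *Let $B\ge8$. For every unbiased $\epsilon$-LDP protocol, interactive or not, there are $p_l\ge0$ with $\sum_lp_l\le1$ such that, for all $r\le D$,*
$$\Big(1+\frac{3r}D\Big)V_r+\frac r{DN}\ \ge\ \frac2{\pi^2}V_F(\ln B-2)^2\sum_{l=1}^{\lfloor\log_Br\rfloor}\frac1{p_l}.$$

*Proof.* Draw the items from $u$, and rescale each $L_i$ to have mean $1$ on $[D]$. Write
$$\hat L(k)=\frac1D\sum_xL(x)e^{-2\pi ikx/D},\qquad J_k=\sum_i\mathbb E|\hat L_i(k)|^2 .$$
Each $L_i$ is a convex combination of the vectors $1+\zeta$ of Lemma 6, so its variance over $[D]$ is at most $\kappa^*$. Parseval's identity gives $\sum_{k\ne0}J_k\le1/V_F$.

Put $K_l=D/(2B^l)$. Let band $l$ consist of the frequencies with $K_l\le|k|<BK_l$, and define $p_l=V_F\sum_{k\in\text{band }l}J_k$. The bands are disjoint, so $\sum_l p_l\le1$.

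Let $f$ indicate a range of length $j\le r$, and consider its $D$ cyclic shifts. Fewer than $r$ of them wrap around. Estimate each of those by the sum of two range estimates, which has variance at most $4V_r$. Lemma 1 and the AM–GM inequality give
$$V+\langle u,f\rangle/N\ge2\langle v,f\rangle-\mathcal I(u,v),$$
where $V$ is the variance bound for the shift in question. Average this over simultaneous shifts of $f$ and $v$. The average of $\mathcal I(u,v)$ is $\sum_{k\ne0}|D\hat v(k)|^2J_k$. Optimizing $v$ shows that the left side of the theorem is at least
$$\sum_{k\ne0}\frac{|\hat f(k)|^2}{J_k},\qquad\text{where}\quad|\hat f(k)|^2=\frac{\sin^2(\pi jk/D)}{D^2\sin^2(\pi k/D)} .$$

Now average over $j=1,\dots,r$, using $\frac1r\sum_{j\le r}\sin^2(jx)\ge\frac12-\frac1{4r|\sin x|}$. If $B^l\le r$ and $k$ lies in band $l$, the average $w_k$ of $|\hat f(k)|^2$ satisfies
$$w_k\ge\frac1{2\pi^2k^2}\Big(1-\frac{K_l}{2|k|}\Big).$$
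Since $K_l\ge1/2$, it follows that
$$\sum_{k\in\text{band }l}\sqrt{w_k}\ \ge\ \frac{\sqrt2}\pi\sum_{K_l\le k<BK_l}\Big(\frac1k-\frac{K_l}{2k^2}\Big)\ \ge\ \frac{\sqrt2}\pi(\ln B-\ln2-1).$$
By Cauchy–Schwarz, band $l$ contributes at least $\frac2{\pi^2}(\ln B-2)^2V_F/p_l$ to $\sum_kw_k/J_k$. ∎

For large $B$ and $B\le r\le D/B$, Theorems 2 and 3 differ only by the factor $\rho+o(1)$ and by one level in the sum.

**Corollary 1.** *The least $\Lambda$ for which a single unbiased protocol has $V_r\le\Lambda V_F\ln^2(2r)$ for all $r\le D$ is $\Theta(\log\log D)$.*

*Proof.* For the upper bound, use Theorem 2 with a constant $B$ and $p_l\propto1/l$. The same choice in (1) also gives this order.

For the lower bound, apply Theorem 3 with $B=8$ and $r=8^m$. It gives $\sum_{l\le m}1/p_l=O((\Lambda+1)m^2)$. By Cauchy–Schwarz, $\sum_{m/2<l\le m}p_l=\Omega(1/(\Lambda+1))$. Sum this over the powers of two $m\le\log_8D$, and use $\sum_lp_l\le1$. ∎

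### 4.6 The Effect of Interaction

**Theorem 4.** *Let $D\to\infty$ with $N/\ln^3D\to\infty$. The infimum of $V_D$ over unbiased interactive $\epsilon$-LDP protocols is $(2/\pi^2+o(1))V_F\ln^2D$. Two rounds suffice, with each user reporting once.*

*Proof.* The lower bound is Theorem 3 with $B=r=\lfloor D/\ln D\rfloor$, since $V_D\ge V_r$ and $p_1\le1$.

For the upper bound, we stretch the domain so that few users lie near any endpoint. We use one result of [5, Theorem 10]: a non-interactive protocol estimates all prefixes of $n$ users with expected maximum error $O(\sqrt{\ln^3D/n})$.

*First round.* Fix an integer $m$. Run that protocol on a uniformly random set of $n$ users, where $n=o(N)$ and $n/\ln^3D\to\infty$. Let $F$ be the empirical distribution function of the remaining users. Hoeffding's inequality for sampling without replacement and a union bound show that, with probability $1-o(1)$, the estimate $\widehat F$ is within $1/m$ of $F$ everywhere. By clipping and taking running maxima, we may assume that $\widehat F$ is itself a distribution function on $[D]$.

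Call the items $\min\{x:\widehat F(x)\ge j/m\}$, for $j=1,\dots,m$, *pivots*. When $\widehat F$ is accurate, each maximal run of non-pivot items has $F$-mass at most $3/m$. Insert a gap of $2D$ unused items on each side of each pivot. The new domain has size $D'\le(4m+1)D$.

Represent each query in the new domain, placing any endpoint that falls in a gap at the middle of that gap. The users at distance less than $D$ from an endpoint then lie in at most two runs. So they form at most a $6/m$ fraction of the remaining users.

*Second round.* The remaining users run RH on the new domain, with $h=1$, $B=D'$, $q=q_0$ and $t=0$. For these parameters, $\Phi=\Psi_0=\kappa^*$. Lemma 5(a) gives $\mathbb E_xY^2=O(\ln^2D')$ for every user, whatever happened in the first round.

For a user with $d\ge D$, the first case of Lemma 5(b) covers all scales in $[0,\ln r]$ except an interval of length $O(K+\ln m)$. The calculation in Theorem 2 then gives $\mathbb E_xY^2\le(2/\pi^2+o(1))\ln^2D/\kappa^*$.

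Given the first round, the estimate is unbiased for the fraction of the remaining users in the range. That fraction is in turn unbiased for $R$, with variance $O(1/N)$. Altogether,
$$V_D\le\big(2/\pi^2+O(1/m)+o(1)\big)V_F\ln^2D .$$
Let $m\to\infty$ slowly. ∎

### 4.7 Prefix Queries

A prefix has only one free endpoint. Define $\Phi_1$, $\Phi_1^*$ and $\rho_1$ as in Definition 2, with $\bar\zeta$ replaced by $\zeta_1$. Lemma 2 holds for these quantities with the same proof, except that the derivative in part (a) becomes $-\mathbb E\zeta_1^3/3$. In this subsection, $\varphi$, $A$, $A'$, $\Psi_j$, $t^*$ and $\nu$ refer to the modified definition.

**Theorem 5.** *Let $D\to\infty$. Among unbiased non-interactive protocols, the optimal worst-case squared error for prefix queries is $(1/\pi^2+o(1))\rho_1V_F\ln^2D$. If $N/\ln^2D\to\infty$, the same holds among all non-interactive protocols.*

*Proof.* For the lower bound, use the distribution $(1-t^*)u+t^*e_b$ and the direction $v_b$. The integral (7) becomes
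$$\int\frac{\tilde\zeta^2}{1+t^*\zeta}=\Phi_1(q,t^*)\le\Phi_1^* .$$
So some $b$ at cyclic distance at least $D/\ln D$ from item $1$ has information at most $(1+o(1))N\Phi_1^*$. For the indicator $f$ of $[1,b]$, formula (6) gives $\langle v_b,f\rangle=\frac1\pi\ln D+O(\ln\ln D)$. Conclude by Lemma 1 or the van Trees inequality, as in Section 4.4.

For the upper bound, collect RH reports with $h=1$ and $B=D$. Write the prefix as $\{x<b\}$ with $b\in\mathbb Z+\frac12$. For $\tau<0$, take $X=\sum_Ic_b(I)\zeta_I$. For $\tau\ge0$, take $X=\varphi\sum_Ig_b(I)\zeta_I$, with $\varphi$ evaluated at $\zeta_{I_b}$.

Given the cells, the mean of $X$ is $\kappa c_b(I_x)$ plus a constant multiple of $\gamma_b$. Since $\mathbb E\gamma_b=0$, Lemma 3(c) gives
$$\int\mathbb E_xX\,d\tau=\frac{\pi^2}2\Phi_1^*\operatorname{sgn}(x-b).$$
Let $\mathcal H$ be the event that some cut falls in $[\frac12,D+\frac12]$. Off $\mathcal H$, all items share one cell, so $\mathbb E_x[X;\mathcal H^c]$ does not depend on $x$. Therefore
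$$-\frac{\bar X\,\mathbf 1_{\mathcal H}}{\pi^2\Phi_1^*\,p(\tau)}$$
is unbiased for $\mathbf 1_{x<b}$ after adding a known constant.

Since $\Pr[\mathcal H]\le\mu D$, Hölder's inequality and Lemma 3 give the bounds of Lemma 5(a) for $\bar X\mathbf 1_{\mathcal H}$, with $D$ in place of $r$. Equation (5) is replaced by an exact consequence of Lemma 3(a):
$$\mathbb E_0\Big[\psi(\zeta_{I_b})\Big(\sum_Ig_b(I)\zeta_I\Big)^2\Big]=\pi^2\,\mathbb E[\Gamma\psi(\zeta_1)] .$$
The two cases of Lemma 5(b) then hold with $d=|x-b|$, and with $\pi^2\Psi_j$ in place of $2\pi^2\Psi_j$. Integrating over scales as in Theorem 2 completes the proof. ∎

## 5 Concluding Remarks

For every fixed $\epsilon$, we have found the leading constant in the worst-case error of one-dimensional range and prefix queries. It depends on more than the frequency oracle variance $V_F$, because a non-interactive protocol must also protect against inputs concentrated at a query's endpoints. Three questions remain.

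**Moderate domains and communication.** Our constants are asymptotic, and we have not evaluated RH experimentally. A report contains $O(D)$ bits and cell boundaries. It is open whether the same constant can be reached with short messages and small lower-order terms.

**The exact trade-off between lengths.** Theorems 2 and 3 leave a factor $\rho\le3/2$ when a non-interactive protocol must serve several range lengths at once.

**Multidimensional range queries.** Lemma 6 relies on the analyticity of $\zeta+i\tilde\zeta$, which is a one-dimensional fact. We do not know the optimal worst-case constant for rectangles.
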